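# Trading memory for hidden states: the inclusion order of Markov chains with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with Markov regime on $r$ letters has two structural parameters, the number $k$ of hidden states and the memory $m$. We ask how many hidden states are needed to reproduce the same process with a shorter memory $j<m$. Generically $kr^{m-j}$ states are necessary, and $kr^m$ always suffice. We prove that on an open set of parameters the answer is exactly $kr^m$ for every $j<m$, so that giving up one lag costs as much as giving up all of them. This determines all inclusions between the models, for every alphabet: model $(k,m)$ is contained in model $(k',m')$ if and only if either $k\le k'$ and $m\le m'$, or $kr^m\le k'$. On another open set, the answer is within a factor $27r$ of $kr^{m-j}$ for all $j$ simultaneously. The cost of one lag is thus exponential in $m$ on one open set and bounded independently of $m$ on another.

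**Mathematics Subject Classification.** 62M05, 60J10, 68R15, 93B20.

**Keywords and phrases.** Markov regime, hidden states, conditional memory, minimal realization, non-nested models, perfect necklaces.

## 1. Introduction

### Markov chains with Markov regime

Fix an alphabet $\mathcal Y=\{0,\dots,r-1\}$ with $r\ge2$, a set $\mathcal X$ of $k\ge1$ hidden states, and an integer $m\ge0$. We write $y_s^t$ for the word $y_s\cdots y_t$. For a word $w$ and a letter $y$, the word $w\cdot y$ is $wy$ with its first letter deleted.

A parameter $\theta=(A,b)\in\Theta^{k,m}$ consists of a stochastic matrix $A$ on $\mathcal X$ and distributions $b(\cdot\,|w;x)$ on $\mathcal Y$, indexed by $w\in\mathcal Y^m$ and $x\in\mathcal X$. It defines a Markov chain
$$S_t=(X_{t+1},Y_{t-m+1}^t),\qquad t\ge0,$$
which, from the state $(x,w)$, emits the letter $y$ and moves to $(x',w\cdot y)$ with probability $b(y|w;x)A(x,x')$. The emitted process $\{Y_t\}_{t\ge1}$ is a Markov chain with Markov regime (MCMR). Hidden Markov models (HMMs) correspond to $m=0$, and Markov chains of order $m$ to $k=1$. The regime $\{X_t\}$ is *autonomous*: its transitions do not depend on the emitted letters.

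Let $\Pi^{k,m}$ be the set of laws of $\{Y_t\}_{t\ge1}$ obtained from some $\theta\in\Theta^{k,m}$ and some invariant distribution of $\{S_t\}$. Let $\Theta_+^{k,m}$ be the set of parameters with positive entries. When $\{S_t\}$ is irreducible, as it is on $\Theta_+^{k,m}$, the emitted stationary law is unique and is denoted by $\mathbb P_\theta$.

### Exchanging memory for hidden states

Chambaz and Matias [5] observe that the sets $\Pi^{k,m}$ are nested in each index but not globally, and that a process may have several minimal pairs $(k,m)$. They select one pair by counting parameters and estimate it consistently. We ask how the competing pairs are related. If a process has a representation of size $(k,m)$, how many hidden states does it need at memory $j<m$?

One can remove all the memory by storing the last $m$ letters in the hidden state, which gives $kr^m$ states. It is tempting to store only the $m-j$ oldest letters and conclude that $kr^{m-j}$ states suffice at memory $j$. This construction fails for $0<j<m$. The stored word has to be updated from the observations, so it is not part of an autonomous regime. We show that the loss can be total. We also show that a different construction almost achieves $kr^{m-j}$ when the old letters have a weak influence.

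The earlier work we know concerns the two ends of this exchange. For memory zero, the study of equivalent representations goes back to Blackwell and Koopmans [4]. Rank bounds and invariant cones are classical tools [6, 7], and generic minimal realizations are studied in [8]. Binary chains of order $m$ whose HMM representations need $2^m$ states appear, for instance, in [15]. At the other end, Béal, Gilburg, Jugé, Mairesse and Perrin [2] prove that an HMM of rank $n$ which is Markov of finite order has order at most $\binom n2$, and that this is sharp. At intermediate memories, the rank and storage arguments leave a gap of a factor $r^j$. To our knowledge, neither the worst case nor the inclusions between the models had been determined there.

The closest deterministic problem is the decomposition of a feedback shift register into a cascade of two smaller registers; see [12, 14]. In our setting, the driving device may be any finite Markov chain and the driven register may be random.

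### Content of the paper

Section 2 introduces the staircase of a process and its elementary bounds. The main theorem is stated in Section 3. The largest cost is obtained in Section 3.1, and the smallest, up to a factor depending only on $r$, in Section 3.2. Section 4 gives numerical illustrations. Two lemmas are proved in the appendices.

## 2. The staircase of a process

For $\mathbb P\in\bigcup_{k,m}\Pi^{k,m}$, define the *staircase* of $\mathbb P$ by
$$\kappa_{\mathbb P}(j)=\min\{K\ge1:\mathbb P\in\Pi^{K,j}\},\qquad j\ge0.$$
We abbreviate $\kappa_{\mathbb P_\theta}$ to $\kappa_\theta$. The next lemma shows that this function is finite and nonincreasing, and that it determines all the models containing $\mathbb P$.

**Lemma 2.1.** *Let $k\ge1$ and $m\ge0$.*

*(a) The set $\Pi^{k,m}$ is contained in each of $\Pi^{k+1,m}$, $\Pi^{k,m+1}$ and $\Pi^{kr^m,0}$.*

*(b) It is closed under convergence of finite-dimensional marginals.*

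*(c) It contains every stationary law emitted by a parameter of $\Theta^{k,m}$ from an arbitrary initial distribution.*

*Proof.* For (a), add an unused state, ignore one lag, or (when $m\ge1$) take $(X_t,Y_{t-m+1}^t)$ as the hidden state.

For (b), the pairs formed by a parameter and an invariant distribution make up a compact set, on which the probability of each word is continuous.

For (c), let $T$ be the transition matrix of $\{S_t\}$. If the initial distribution $\mu$ emits a stationary law, then each $\mu T^n$ emits the same law. So does any limit point of their Cesàro averages, and such a limit point is invariant. □

The usual rank argument gives a bound in the other direction. Its proof is in Appendix B.

**Lemma 2.2.** *For every $k\ge1$ and $m\ge0$, there is a dense open subset of $\Theta_+^{k,m}$, of full Lebesgue measure, on which*
$$\kappa_\theta(j)\ge kr^{m-j}\quad(0\le j\le m),\qquad \kappa_\theta(j)=k\quad(j\ge m).$$

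Parameters in this subset are called *generic*. They satisfy
$$kr^{m-j}\le\kappa_\theta(j)\le kr^m,\qquad 0\le j<m.\tag{1}$$

## 3. The cost of a shorter memory

Our main result says that each side of (1) describes an open set of parameters.

**Theorem 3.1.** *Let $r\ge2$, $k\ge1$ and $m\ge1$. There are nonempty open sets $\mathcal U,\mathcal V\subset\Theta_+^{k,m}$ with the following properties.*

*(i) For $\theta\in\mathcal U$,*
$$\kappa_\theta(0)=\kappa_\theta(1)=\dots=\kappa_\theta(m-1)=kr^m.$$

*(ii) For $\theta\in\mathcal V$ and every $0\le j<m$,*
$$kr^{m-j}\le\kappa_\theta(j)\le27r\cdot kr^{m-j}.$$

*On both sets, $\kappa_\theta(j)=k$ for all $j\ge m$.*

**Corollary 3.2.** *For all $k,k'\ge1$ and $m,m'\ge0$,*
$$\Pi^{k,m}\subset\Pi^{k',m'}\quad\Longleftrightarrow\quad (k\le k'\text{ and }m\le m')\ \text{ or }\ kr^m\le k'.$$
*When the inclusion fails, $\mathbb P_\theta\notin\Pi^{k',m'}$ for all $\theta$ in a nonempty open subset of $\Theta_+^{k,m}$.*

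*Proof.* Sufficiency is Lemma 2.1(a). Necessity follows from Lemma 2.2 if $m'\ge m$, and from Theorem 3.1(i) if $m'<m$. □

**Remark 3.3.** Positive parameters emit ergodic laws, so the corollary is unchanged if all models are restricted to ergodic laws.

The theorem also quantifies the nonuniqueness noted in [5]. On $\mathcal U$, exactly two admissible pairs are minimal for the coordinatewise order, namely $(kr^m,0)$ and $(k,m)$. On $\mathcal V$ there are at least $\lfloor m/6\rfloor+1$, because $r^6>27r$ forces $\kappa_\theta(j-6)>\kappa_\theta(j)$ for $6\le j\le m$.

### 3.1. Largest cost

In this section we prove the lower bound in Theorem 3.1(i).

**Proposition 3.4.** *For $k,m\ge1$, the inequality $\kappa_\theta(m-1)\ge kr^m$ holds on a nonempty open subset of $\Theta_+^{k,m}$.*

We first construct a periodic example and then perturb it. Periodic behaviour is a familiar obstruction to small positive realizations [3]. The difficulty here is to ensure that the $m-1$ visible letters cannot carry any part of the period.

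Put $p=kr^m$. A sequence $y\in\mathcal Y^{\mathbb Z}$ is *$(k,m)$-perfect* if it is $p$-periodic and
$$t\longmapsto(t\bmod k,\ y_{t-m}^{t-1})$$
is a bijection from $\mathbb Z/p\mathbb Z$ to $\mathbb Z/k\mathbb Z\times\mathcal Y^m$. These are the perfect necklaces of Alvarez, Becher, Ferrari and Yuhjtman [1], who write the two indices in the opposite order.

Such a sequence defines a parameter $\theta^y\in\Theta^{k,m}$ with $\mathcal X=\mathbb Z/k\mathbb Z$ by
$$A(x,x+1)=1,\qquad b(y_t\,|\,y_{t-m}^{t-1};\,t\bmod k)=1.$$
The chain $\{S_t\}$ is then a single cycle, and $\mathbb P_{\theta^y}$ is uniform on the shifts of $y$.

For $m\ge1$, call an integer $D$ a *return* of $y$ if
$$y_{t-m+1}^{t-1}=y_{t+D-m+1}^{t+D-1}\quad\text{for some }t.\tag{2}$$
Thus some word of length $m-1$ occurs at two positions at distance $D$. A perfect sequence is *rigid* if its least period is $p$ and, for each prime $q$ dividing $p$, it has a return divisible by $p/q$ but not by $p$.

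**Lemma 3.5.** *Let $k,m\ge1$ and $r\ge2$, with $(k,m,r)\ne(1,2,2)$. Then a rigid $(k,m)$-perfect sequence exists.*

The proof is combinatorial and is given in Appendix A. Rigidity has the following consequence.

**Lemma 3.6.** *If $y$ is rigid and $\mathbb P_{\theta^y}\in\Pi^{K,m-1}$, then $K\ge p$.*

*Proof.* Consider a stationary representation with parameter $(A',b')\in\Theta^{K,m-1}$. Choose a state $(x_0,u_0)$ of positive initial probability. The hidden state $x_0$ is recurrent, so it lies on a cycle $x_0,x_1,\dots,x_\ell=x_0$ with positive transition probabilities and $1\le\ell\le K$.

For each $i\in\mathbb Z/\ell\mathbb Z$ and $u\in\mathcal Y^{m-1}$, choose a letter $F(i,u)$ with $b'(F(i,u)|u;x_i)>0$. Start from $(x_0,u_0)$, follow the cycle, and always emit the chosen letter. Every prefix of the resulting sequence has positive probability. Since $y$ has finitely many shifts, this sequence is one of them. After translating the first argument of $F$, we obtain
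$$y_t=F(t\bmod\ell,\ y_{t-m+1}^{t-1})\tag{3}$$
for all large $t$, hence for all $t$ by periodicity.

Suppose that $g=\gcd(\ell,p)<p$. Choose a prime $q$ dividing $p/g$, and a return $D$ divisible by $p/q$ but not by $p$. Since $g$ divides $D$, we may add a multiple of $p$ to $D$ so that $\ell$ divides $D$. This preserves (2).

Starting from the time $t$ in (2), recursion (3) gives $y_s=y_{s+D}$ for all $s\ge t$. Hence $D$ is a period of $y$, although $p$ does not divide $D$. This is a contradiction. Therefore $p$ divides $\ell$, and $K\ge p$. □

The next lemma covers the case excluded from Lemma 3.5. It also gives an explicit open set for ordinary Markov chains whenever $r$ is a prime power.

In that case, identify $\mathcal Y$ with the field $\mathbb F_r$. A primitive polynomial of degree $m$ provides a linear form $f$ with the following property: in any nonzero solution of $z_t=f(z_{t-m}^{t-1})$, any $r^m-1$ consecutive windows of length $m$ run through all the nonzero words [10, Ch. 8].

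**Lemma 3.7.** *Let $r$ be a prime power, $m\ge2$ and $\theta\in\Theta_+^{1,m}$. If*
$$b(f(w)|w)>1-\tfrac12r^{-2m}\quad\text{for all }w\in\mathcal Y^m,$$
*then $\kappa_\theta(m-1)=r^m$.*

*Proof.* Here $p=r^m$. Suppose that $\mathbb P_\theta$ has a representation with memory $m-1$ and a regime $\{X'_t\}$ with $K<p$ states. For each $w\in\mathcal Y^m$, the law of $X'_{m+1}$ given $Y_1^m=w$ has an atom of mass at least $1/K$. Two distinct words $w,w'$ must share such an atom $x$.

Let $z,z'$ solve the linear recurrence with $z_1^m=w$ and $(z')_1^m=w'$. Their difference has the window $0^{m-1}1$ ending at some time $n$ with $m<n<m+p$. Thus $z$ and $z'$ agree at the $m-1$ times preceding $n$ and disagree at time $n$.

Given $Y_1^m=w$, the probability that $Y_1^n\ne z_1^n$ is less than $p/(2p^2)$. Given also $X'_{m+1}=x$, it is less than $K/(2p)<1/2$. The same holds for $w'$ and $z'$.

Couple these two conditional laws by using the same hidden path from time $m+1$ on, and the same emitted letter whenever the two contexts of length $m-1$ agree. This is possible because the regime is autonomous. With positive probability, the two copies follow $z$ and $z'$ up to time $n$. But on that event their contexts at time $n$ agree, so the coupling gives $z_n=z'_n$. This is a contradiction. The upper bound is Lemma 2.1(a). □

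*Proof of Proposition 3.4.* If $(k,m,r)=(1,2,2)$, apply Lemma 3.7. Otherwise choose a rigid sequence $y$. By Lemma 3.6, $\mathbb P_{\theta^y}$ lies outside the closed set $\Pi^{p-1,m-1}$.

The chain $\{S_t\}$ has a unique invariant distribution at $\theta^y$. Hence $\mathbb P_\theta\to\mathbb P_{\theta^y}$ as $\theta\to\theta^y$ within $\Theta_+^{k,m}$. All positive parameters close enough to $\theta^y$ therefore satisfy $\kappa_\theta(m-1)\ge p$. □

### 3.2. Smallest cost

We now construct small representations. For $1\le n\le m$, measure the influence of lag $n$ by
$$\omega_n(b)=\max|b(y|w;x)-b(y|w';x)|,$$
where the maximum is over $x$, $y$ and words $w,w'$ that differ only in the $n$th letter from the right.

**Proposition 3.8.** *Let $m=j+d$ with $j,d\ge1$, let $\delta>0$, and put $\Lambda=7r^2/\delta$. Suppose that $\theta=(A,b)\in\Theta^{k,m}$ satisfies*
$$b\ge\delta,\qquad \omega_{j+i}(b)\le\Lambda^{-i-1}\quad(1\le i\le d).\tag{4}$$
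*Then every stationary law emitted by $\theta$ belongs to $\Pi^{27kr^{d+1},\,j}$. The new regime has transition matrix $A\otimes Q$, where $Q$ depends only on $r$, $d$ and $\delta$.*

The representation is exact. Apart from $b\ge\delta$, nothing is assumed about the dependence on the last $j$ letters, and neither the thresholds in (4) nor the number of states depends on $j$.

The auxiliary chain cannot read the letter that is about to leave the context, so it guesses that letter. The emission rule can check the guess. When the guess is correct, it tilts the next observation so as to correlate the next auxiliary state with the departing letter. Later emissions amplify this weak correlation.

The proof is in the spirit of Heller's invariant cones [7], and of Turakainen's encoding of signed automata as small perturbations of stochastic ones [13]. To preserve autonomy, every tilt must also sum to zero over the emitted letter. The following lemma makes this possible.

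Define $\varphi:\mathcal Y\to\mathbb R^2$ by $\varphi(0)=(1,0)$ and $\varphi(y)=(0,1)$ for $y\ne0$.

**Lemma 3.9.** *For every $g:\mathcal Y\to\mathbb R$ there is a map $\Gamma^g:\mathcal Y\to\mathbb R^2$ such that*
$$\sum_y\Gamma^g(y)=0,\qquad \langle\varphi(y),\Gamma^g(y)\rangle=g(y),\qquad \|\Gamma^g(y)\|\le r\max|g|.$$

*Proof.* Take
$$\Gamma^g(y)=\Big(g(0)\big(\mathbb 1\{y=0\}-\mathbb 1\{y=1\}\big),\ \ g(y)-\mathbb 1\{y=0\}\sum_{y'}g(y')\Big).$$
The two identities are immediate, and the Euclidean norm is at most $\sqrt{1+(r-1)^2}\,\max|g|$. □

We also fix unit vectors $\lambda_1,\lambda_2,\lambda_3\in\mathbb R^2$ at mutual angles $2\pi/3$. They satisfy
$$\sum_i\lambda_i=0,\qquad \sum_i\langle\lambda_i,v\rangle\langle\lambda_i,v'\rangle=\tfrac32\langle v,v'\rangle.\tag{5}$$

*Proof of Proposition 3.8.* Write a context of length $m$ as $wu$, where $w\in\mathcal Y^d$ is to be forgotten and $u=u_1\cdots u_j$ remains visible. Let $(e_w)$ be the canonical basis of row vectors of $\mathbb R^{\mathcal Y^d}$, and define matrices $M_x(u,y)$ by
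$$e_wM_x(u,y)=b(y|wu;x)\,e_{w\cdot u_1}.$$

*Step 1: a polytope.* Let $o=0^d$. Let $L(w)$ be the length of $w$ after its leading zeros are erased. Let $\bar w$ be $w$ with its leftmost nonzero letter replaced by $0$, and put $\bar o=o$. Define
$$V_w=\Lambda^{L(w)}(e_w-e_{\bar w}),\qquad \mathcal C=\operatorname{conv}\{V_w:w\in\mathcal Y^d\}.$$
Note that $V_o=0$. Telescoping over the nonzero words $w'$ in the list $w,\bar w,\bar{\bar w},\dots$ gives
$$e_w-e_o=\sum_{w'}\Lambda^{-L(w')}V_{w'},\qquad \sum_{w'}\Lambda^{-L(w')}\le\frac1{\Lambda-1}\le\frac12.\tag{6}$$
Consequently, for $w\in\mathcal Y^d$ and $c\in\mathcal Y$, the vectors
$$h_1(w,c)=V_{o\cdot c},\qquad h_2(w,c)=\mathbb 1\{1\le L(w)<d\}\,V_{w\cdot c},\qquad h_3(w,c)=e_{\bar w\cdot c}-e_o$$
belong to $\mathcal C$. For $a=1,2,3$, fix a distribution $\nu_{w,c,a}$ on $\mathcal Y^d$ such that
$$\sum_{w'}\nu_{w,c,a}(w')V_{w'}=h_a(w,c).$$

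*Step 2: one step of the original model.* Call $z=(w,i)\in\mathcal Y^d\times\{1,2,3\}$ a *node*, and set
$$E_u(z)=e_o+sV_w,\qquad s=\langle\lambda_i,\varphi(u_j)\rangle\in[-1,1].$$
The entries of $E_u(z)$ sum to one, although they may be negative.

Fix $x$, $u$ and $z$, and put
$$\Delta(y)=\Lambda^{L(w)}\big(b(y|wu;x)-b(y|\bar wu;x)\big).$$
Then $\sum_y\Delta(y)=0$. If $w\ne o$, the contexts $wu$ and $\bar wu$ differ only at lag $j+L(w)$. Hence $|\Delta|\le1/\Lambda$ by (4).

If $1\le L(w)<d$, then $\overline{w\cdot c}=\bar w\cdot c$ and $L(w\cdot c)=L(w)+1$. Otherwise $w\cdot c=\bar w\cdot c$. In all cases, therefore,
$$\begin{aligned}
e_oM_x(u,y)&=b(y|ou;x)\big(e_o+\Lambda^{-1}h_1(w,u_1)\big),\\
V_wM_x(u,y)&=\Lambda^{-1}b(y|wu;x)\,h_2(w,u_1)+\Delta(y)\big(e_o+h_3(w,u_1)\big).
\end{aligned}$$
It follows that
$$E_u(z)M_x(u,y)=\beta(y)e_o+\sum_{a=1}^3g_a(y)h_a(w,u_1),\tag{7}$$
where
$$\beta=b(\cdot|ou;x)+s\Delta,\qquad g_1=\frac{b(\cdot|ou;x)}\Lambda,\qquad g_2=\frac{s\,b(\cdot|wu;x)}\Lambda,\qquad g_3=s\Delta.$$
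These functions are determined by $(x,u,z)$. They satisfy $\sum_y\beta(y)=1$, $\beta\ge\delta-1/\Lambda$ and $|g_a|\le1/\Lambda$.

*Step 3: the new model.* An auxiliary state is a tuple $\xi=(z,c,a,i')$, where $z=(w,i)$ is a node and $(c,a,i')\in\mathcal Y\times\{1,2,3\}^2$. There are $3r^d\cdot9r=27r^{d+1}$ such states.

The matrix $Q$ acts as follows. From $\xi$, draw $w'$ according to $\nu_{w,c,a}$, take $(w',i')$ as the new node, and complete it with an independent uniform triple. This rule involves neither $x$ nor the observations.

Define the emissions by
$$b'(y|u;x,\xi)=\beta(y)+6r\,\mathbb 1\{c=u_1\}\,\langle\lambda_{i'},\Gamma^{g_a}(y)\rangle.$$
By Lemma 3.9, these numbers sum to one over $y$ and are at least $\delta-(1+6r^2)/\Lambda\ge0$. Thus $(A\otimes Q,b')\in\Theta^{27kr^{d+1},\,j}$.

Since $j\ge1$, the last letter of $u\cdot y$ is $y$. Hence
$$\sum_{w'}\nu_{w,c,a}(w')E_{u\cdot y}(w',i')=e_o+\langle\lambda_{i'},\varphi(y)\rangle h_a(w,c).$$
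Multiply by $b'$ and average over the triple. By (5), the terms linear in $\lambda_{i'}$ vanish, and
$$\begin{aligned}
&\frac1{9r}\sum_{c,a,i'}b'\big(y|u;x,(z,c,a,i')\big)\sum_{w'}\nu_{w,c,a}(w')E_{u\cdot y}(w',i')\\
&\qquad=\beta(y)e_o+\frac{6r}{9r}\cdot\frac32\sum_a\langle\Gamma^{g_a}(y),\varphi(y)\rangle h_a(w,u_1)
=E_u(z)M_x(u,y).
\end{aligned}\tag{8}$$
The last equality uses Lemma 3.9 and (7).

*Step 4: equality of the laws.* For a word $\gamma$, let $G_\gamma(x,u)$ be the column vector whose entry $w$ is the probability that $\theta$, started from $(x,wu)$, first emits $\gamma$. Then
$$G_{y\gamma}(x,u)=M_x(u,y)\sum_{x'}A(x,x')G_\gamma(x',u\cdot y).\tag{9}$$

Start the new model from $x$, the context $u$ and the node $z$, completed by a uniform triple. We claim that it first emits $\gamma$ with probability $E_u(z)G_\gamma(x,u)$. For the empty word this holds because the entries of $E_u(z)$ sum to one. Conditioning on the first step and applying (8) and (9) gives the induction step.

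Finally, each $e_w$ is a convex combination of the vectors $E_u(z)$. Indeed, choose $i$ with $s=\langle\lambda_i,\varphi(u_j)\rangle\ge1/2$. Give weight $\Lambda^{-L(w')}/s$ to $(w',i)$ for each $w'$ in (6), and the remaining weight to $(o,i)$.

Thus the law emitted by $\theta$ from any state $(x,wu)$ is emitted by the new model from a suitable initial distribution. The same holds for mixtures of initial states, and Lemma 2.1(c) completes the proof. □

*Proof of Theorem 3.1.* Let $\mathcal U$ consist of the generic parameters in the open set of Proposition 3.4. For $\theta\in\mathcal U$ and $j<m$,
$$kr^m\le\kappa_\theta(m-1)\le\kappa_\theta(j)\le\kappa_\theta(0)\le kr^m.$$

Let $\mathcal V$ consist of the generic parameters satisfying
$$b>\frac1{2r},\qquad \omega_n(b)<(14r^3)^{-n}\quad(2\le n\le m).$$
These conditions are open and hold when $b\equiv1/r$, so $\mathcal V$ is open and nonempty. They imply (4), with $\delta=1/(2r)$, for every $1\le j<m$. Proposition 3.8 gives the upper bound in (ii) for these $j$, and Lemma 2.1(a) gives it for $j=0$. The remaining assertions follow from Lemma 2.2. □

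## 4. Numerical illustration

If the memory is fixed at $j$, a consistent estimator of the number of hidden states converges to $\kappa_\theta(j)$. Table 1 shows how much this limit can vary when the memory is one lag too short.

**Table 1.** Number of hidden states at memory $m-1$.

| $r$ | $(k,m)$ | Generic lower bound | Exact value on $\mathcal U$ | Upper bound on $\mathcal V$ |
|---|---|---|---|---|
| 4 | $(3,2)$ | 12 | 48 | 48 |
| 4 | $(3,8)$ | 12 | 196 608 | 1 296 |
| 2 | $(1,20)$ | 2 | 1 048 576 | 108 |

The first row is the model selected in the genomic study [11] discussed in [5]. That study compares the pairs with $2\le k\le8$ and $0\le m\le3$ on four letters. By Corollary 3.2, this family has exactly one inclusion beyond the coordinatewise ones, namely $\Pi^{2,1}\subset\Pi^{8,0}$.

These results concern exact representations. They do not say how large a sample must be before the extra states are detected. We also do not know the best constant in Theorem 3.1(ii), or whether the condition $b\ge\delta$ alone bounds $\kappa_\theta(m-1)$ independently of $m$.

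## Appendix A. Proof of Lemma 3.5

If $m=1$, repeat the word $0^k1^k\cdots(r-1)^k$. This gives a perfect sequence of least period $kr$, and every integer is a return. Assume from now on that $m\ge2$.

Following [1], let $\mathcal G_k$ be the directed graph on $\mathbb Z/k\mathbb Z\times\mathcal Y^{m-1}$ with an edge labelled $y$ from $(t,u)$ to $(t+1,u\cdot y)$. It is strongly connected, and all its in-degrees and out-degrees equal $r$. The labels of any Eulerian circuit, repeated periodically, form a $(k,m)$-perfect sequence. In particular, perfect sequences always exist. The time between two visits of the circuit to one vertex is a return.

Write $k=k_1k_2$, where $k_2$ is the largest divisor of $k$ coprime to $r$, and put $p_1=k_1r^m$. Then $p=p_1k_2$ and $\gcd(p_1,k_2)=1$. Each prime factor of $p$ divides $r$ or $k_2$. Fix a $(k_1,m-1)$-perfect sequence $\sigma$.

**Case 1: $r\ge3$.** We first construct a $(k_1,m)$-perfect sequence $z$ that has $p_1/q$ as a return for every prime $q$ dividing $r$.

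Define $\Phi$ on the vertices of $\mathcal G_{k_1}$ by $\Phi(t\bmod k_1,\sigma_{t-m+1}^{t-1})=\sigma_t$. Identify $\mathcal Y$ with $\mathbb Z/r\mathbb Z$ and set
$$T_c(t,u)=\big(t+1,\ u\cdot(\Phi(t,u)+c)\big),\qquad c\in\mathbb Z/r\mathbb Z.$$
The map $T_0$ permutes the vertices in a single cycle. Its injectivity shows that $a\mapsto\Phi(t,av)$ is a bijection of $\mathcal Y$ for each $t$ and $v\in\mathcal Y^{m-2}$. Hence every $T_c$ is a permutation.

Let $\mathcal E_c$ be the set of edges joining a vertex to its image under $T_c$. These sets partition the edges of $\mathcal G_{k_1}$. Each has $p_1/r$ edges, with one entering and one leaving each vertex.

The spanning subgraph $\mathcal E_0$ is connected. So is $\mathcal E_c\cup\mathcal E_{c+1}$ for every $c$. Indeed, if $\Phi(t,a'v)=\Phi(t,av)+1$, then $T_{c+1}(t,av)=T_c(t,a'v)$. All the vertices $(t,av)$, $a\in\mathcal Y$, therefore lie in one weak component. That component also contains their images under $T_c$, which are all the vertices $(t+1,vy)$. Thus the two ends of every edge of $\mathcal G_{k_1}$ lie in the same component.

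Mark $0$, $r$ and the integers $r/q$, for $q$ a prime factor of $r$. At most one gap between consecutive marks has length one:

- The last gap is at least $r/2>1$.
- The first gap equals one only if $r$ is prime, in which case there is no intermediate gap.
- An intermediate gap $r(q-q')/(qq')$ equals one only if $r=6$, in which case the gaps are $2,1,3$.

Partition $\mathbb Z/r\mathbb Z$ into cyclic intervals with these successive lengths, placed so that the singleton, if there is one, is $\{0\}$. For each interval $I$, the spanning subgraph $\bigcup_{c\in I}\mathcal E_c$ is connected and balanced. It therefore has an Eulerian circuit based at any prescribed vertex. Concatenate these circuits, in order, at a common vertex. The result is an Eulerian circuit of $\mathcal G_{k_1}$ that revisits its starting vertex at every time $(r/q)(p_1/r)=p_1/q$. Let $z$ be its sequence of labels.

By the Chinese remainder theorem, $z$ is also $(k,m)$-perfect. Obtain $y$ from $z$ by exchanging the letters $1$ and $2$ at all times divisible by $k$. For each residue modulo $k$, this acts bijectively on the windows. Thus $y$ is $(k,m)$-perfect, and it keeps every return of $z$ that is divisible by $k$. We check rigidity one prime at a time.

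Suppose that $q$ divides $r$. Choose $D\equiv p_1/q\pmod{p_1}$ with $D\equiv0\pmod{k_2}$. This is a return of $z$, divisible by $k$ and by $p/q$ but not by $p$. It is therefore a return of $y$. Moreover, $p/q$ is not a period of $y$, because it is a multiple of $k$ and $y$ is perfect.

Suppose that $q$ divides $k_2$. Then $p/q$ is a period of $z$. Occurrences of $0^{m-1}$ are unaffected by the exchange, so $p/q$ is a return of $y$. Since $z$ is perfect, there is a multiple $t$ of $k$ with $z_t=1$. As $k$ does not divide $p/q$, we have $y_t=2$ and $y_{t+p/q}=1$. Again $p/q$ is not a period of $y$.

Hence $y$ has least period $p$ and is rigid.

**Case 2: $r=2$ and $(k_1,m)\ne(1,2)$.** We use Lempel's lifting [9]. The sequence $\sigma$ has period $n=p_1/2$, and contains $k_12^{m-2}$ ones in each block of length $n$. This number is even. The two complementary solutions of
$$z_t=z_{t-1}+\sigma_t\pmod2$$
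are therefore $n$-periodic.

The pair $(t\bmod k_1,z_{t-m+1}^t)$ determines $\sigma_{t-m+2}^t$, hence $t\bmod n$, and then which solution is used. The two solutions thus trace edge-disjoint closed trails of length $n$, which together cover $\mathcal G_{k_1}$. They share a vertex because the graph is connected. Let $\alpha\ne\alpha'$ be their label words, read from that vertex.

Since $n$ is invertible modulo $k_2$, the word $\alpha^{k_2}$ traces a closed trail in $\mathcal G_k$ that uses each lift of each edge of the first trail exactly once. The same holds for $(\alpha')^{k_2}$ and the second trail. Repeating $\alpha^{k_2}(\alpha')^{k_2}$ therefore gives a $(k,m)$-perfect sequence.

All block boundaries project to the same vertex of $\mathcal G_{k_1}$, so every multiple of $n$ is a return. This includes $p/q=n\cdot2k_2/q$ for each prime $q$ dividing $p$. None of these numbers is a period, since the sequence of blocks has least period $2k_2$. The sequence is rigid.

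**Case 3: $r=m=2$ and $k\ge3$ is odd.** Repeat the word
$$y_0^{4k-1}=0^{k+1}1^{k+1}(01)^{k-1}.$$
The starting positions of the four words of length two are as follows.

| Word | Starting positions |
|---|---|
| $00$ | $0,1,\dots,k-1$ |
| $11$ | $k+1,k+2,\dots,2k$ |
| $01$ | $k$ and $2k+2,2k+4,\dots,4k-2$ |
| $10$ | $2k+1,2k+3,\dots,4k-1$ |

Each list covers all residues modulo $k$, because $k$ is odd. Thus $y$ is perfect. Its least period is $4k$, since $0^{k+1}$ occurs only once in each period.

The equality $y_2=y_{2k+2}=0$ shows that $p/2$ is a return. For an odd prime $q$ dividing $p$, two of the binary letters $y_{ip/q}$, $0\le i<q$, coincide. This gives the required return and completes the proof. □

## Appendix B. Proof of Lemma 2.2

For a stationary law $\mathbb P$, consider the matrices indexed by pairs of finite words,
$$H(\alpha,\gamma)=\mathbb P(\alpha\gamma),\qquad H_j(\alpha,\gamma)=\mathbb P(\alpha0^j\gamma).$$
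Given a stationary representation, let $F_\alpha$ be the row vector with entries $\Pr(Y_1^n=\alpha,\,S_n=s)$, where $n$ is the length of $\alpha$. Let $G_\gamma$ be the column vector of the probabilities of first emitting $\gamma$ from each state. Then $H(\alpha,\gamma)=F_\alpha G_\gamma$.

In a representation of size $(K,j)$, these vectors have $Kr^j$ coordinates, and $F_{\alpha0^j}$ is supported on the $K$ states with context $0^j$. Hence
$$\operatorname{rank}H\le r^j\kappa_{\mathbb P}(j),\qquad \operatorname{rank}H_j\le\kappa_{\mathbb P}(j).\tag{10}$$

There is always a $(k,m)$-perfect sequence $y$ of least period $p=kr^m$. Repeat $10^{k-1}$ if $m=0$, repeat $0011$ if $(k,m,r)=(1,2,2)$, and use Lemma 3.5 otherwise. The $p$ words $\alpha_t=y_{t+1}^{t+p}$, $0\le t<p$, are distinct, and
$$\mathbb P_{\theta^y}(\alpha_s\alpha_t)=p^{-1}\mathbb 1\{s=t\}.$$

Wherever $\{S_t\}$ is irreducible, its invariant distribution is a rational function of $\theta$ with nonvanishing denominator. The same is then true of the minor $\det(\mathbb P_\theta(\alpha_s\alpha_t))_{s,t}$. This minor and $\det A$ are both nonzero at $\theta^y$. They are therefore nonzero on a dense open subset of $\Theta_+^{k,m}$ of full measure.

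Fix $\theta$ in this subset. Then $\operatorname{rank}H=kr^m$, and (10) gives $\kappa_\theta(j)\ge kr^{m-j}$.

For the representation $\theta$ itself, both families $(F_\alpha)$ and $(G_\gamma)$ span $\mathbb R^{\mathcal X\times\mathcal Y^m}$. Stationarity gives $F_\alpha=\sum_yF_{y\alpha}$, so words of length at least $m$ suffice in the first family. Each of the corresponding vectors is supported on a single context. Hence the vectors $F_{\alpha0^m}$ span the $k$-dimensional coordinate subspace with context $0^m$.

Appending another zero acts on this subspace by the invertible matrix $\operatorname{diag}(b(0|0^m;x))_x\,A$. Thus $\operatorname{rank}H_j=k$ for every $j\ge m$, and (10) gives $\kappa_\theta(j)\ge k$. The reverse inequality follows from Lemma 2.1(a). □

## References

[1] N. Alvarez, V. Becher, P.A. Ferrari and S.A. Yuhjtman, Perfect necklaces. *Adv. Appl. Math.* **80** (2016) 48–61.

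[2] M.-P. Béal, E. Gilburg, V. Jugé, J. Mairesse and D. Perrin, Sofic measures. arXiv:2604.11212 (2026).

[3] L. Benvenuti and L. Farina, A tutorial on the positive realization problem. *IEEE Trans. Automat. Control* **49** (2004) 651–664.

[4] D. Blackwell and L. Koopmans, On the identifiability problem for functions of finite Markov chains. *Ann. Math. Stat.* **28** (1957) 1011–1015.

[5] A. Chambaz and C. Matias, Number of hidden states and memory: a joint order estimation problem for Markov chains with Markov regime. *ESAIM: PS* **13** (2009) 38–50.

[6] E.J. Gilbert, On the identifiability problem for functions of finite Markov chains. *Ann. Math. Stat.* **30** (1959) 688–697.

[7] A. Heller, On stochastic processes derived from Markov chains. *Ann. Math. Stat.* **36** (1965) 1286–1291.

[8] Q. Huang, R. Ge, S. Kakade and M. Dahleh, Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Process.* **64** (2016) 1896–1904.

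[9] A. Lempel, On a homomorphism of the de Bruijn graph and its applications to the design of feedback shift registers. *IEEE Trans. Comput.* **C-19** (1970) 1204–1209.

[10] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd edn. Cambridge University Press (1997).

[11] P. Nicolas, L. Bize, F. Muri, M. Hoebeke, F. Rodolphe, S.D. Ehrlich, B. Prum and P. Bessières, Mining *Bacillus subtilis* chromosome heterogeneities using hidden Markov models. *Nucleic Acids Res.* **30** (2002) 1418–1426.

[12] T. Tian, J.-M. Zhang, C.-D. Ye and W.-F. Qi, A survey and new results on the decomposition of an NFSR into a cascade connection of two smaller NFSRs. Cryptology ePrint Archive, Paper 2014/536.

[13] P. Turakainen, Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* **21** (1969) 303–309.

[14] L. Wang, Deciding irreducibility/indecomposability of feedback shift registers is NP-hard. arXiv:1702.01423 (2017).

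[15] P. Wieczyński, Identifiability of finite-state $\epsilon$-machines from finite summaries. arXiv:2609.06735 (2026).
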